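# Undecidability for the Kozen–Park Axiomatization of Flat Modal Fixpoint Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal formula $\gamma(x,p_1,\dots,p_k)$, positive in $x$, determines a $k$-ary connective $\sharp_\gamma$ that denotes its least fixpoint. The Kozen–Park system $\mathbf K_\sharp(\gamma)$ extends the basic monomodal logic $\mathbf K$ with a prefixpoint axiom and an induction rule for this connective. The formulas valid on Kripke frames always form a decidable set. We ask whether the theorems of $\mathbf K_\sharp(\gamma)$ do, and find that the answer depends on the number of parameters.

First, every consistent, finitely axiomatizable normal monomodal logic embeds effectively into some system $\mathbf K_\sharp(\gamma)$. Our construction yields a connective with one parameter for which provability is $\Sigma^0_1$-complete, even for variable-free formulas. It also shows that completeness of $\mathbf K_\sharp(\gamma)$ is an undecidable property of connectives with one parameter.

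Second, for finite sets of connectives without parameters, both provability and completeness are decidable, uniformly in the set, although the system need not be complete.

**Keywords.** fixpoint logic, modal logic, Park induction, undecidability, modal algebra, completeness

## 1 Introduction

Take a modal formula $\gamma(x,\vec p)$ in which $x$ occurs only positively, and add to basic modal logic a connective $\sharp_\gamma$ with the meaning

$$\sharp_\gamma(\vec\varphi)\equiv\mu x.\gamma(x,\vec\varphi).$$

Santocanale and Venema [13] call the logic obtained from a set $\Gamma$ of such formulas a *flat modal fixpoint logic*. The until operators of CTL, given by $p\vee(q\wedge\Diamond x)$ and $p\vee(q\wedge\Box x)$, are the standard examples. A flat logic is a fragment of the modal $\mu$-calculus [9], so for finite $\Gamma$ its validities form a decidable set [15]. It also comes with an obvious proof system.

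**Definition 1.1.** The *Kozen–Park system* $\mathbf K_\sharp(\Gamma)$ extends $\mathbf K$, for each $\gamma\in\Gamma$, with all instances of the following axiom and rule:

$$\gamma(\sharp_\gamma(\vec p),\vec p)\to\sharp_\gamma(\vec p),\qquad\qquad \frac{\gamma(y,\vec p)\to y}{\sharp_\gamma(\vec p)\to y}.$$

In [13] this system is proved complete under a syntactic restriction on conjunctions. For arbitrary $\Gamma$, completeness is proved there for a stronger system, and it is left open whether the strengthening is needed.

Whether complete or not, $\mathbf K_\sharp(\Gamma)$ is a natural object. It is the equational theory of the modal algebras in which the relevant least prefixpoints exist. It also describes what induction can verify when invariants have to be written in the language itself. In this paper we ask how complicated this theory can be. Is it always decidable, like the logic it is meant to axiomatize? And can one tell from $\Gamma$ whether the two coincide?

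We work with a single modality throughout. Our main result, Theorem 4.1, implies that

> every consistent, finitely axiomatizable normal modal logic embeds effectively into the Kozen–Park system of a single connective.

All formulas in the range of the embedding are substitution instances of one validity. The system thus proves just those instances that encode theorems of the given logic. From the same construction we obtain Theorem 4.2:

> there is a unary connective whose Kozen–Park system is undecidable, and it is undecidable whether the Kozen–Park system of a given unary connective is complete.

So the question left open in [13] has a negative answer, and no decidable criterion can single out exactly the connectives for which completeness holds. The system remains undecidable when the CTL operators are added (Remark 5.5).

One parameter is the least that can have this effect. Incompleteness already occurs without parameters (Example 3.1), but Theorem 4.3 states that

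> for finite sets of parameter-free connectives, provability and completeness are decidable.

The idea of the embedding is as follows. We design a connective with a valid property whose inductive proof needs an invariant that tells even distances from odd ones. The same connective, applied to other parameters, supplies such an invariant, but only where those parameters refute a chosen modal axiom $\beta$. If $\varphi$ follows from $\beta$, then finitely many of these partial invariants cover all places where $\varphi$ fails, and we glue them together. If it does not, we attach a chain of natural numbers to a model of $\beta$ and admit only finite and cofinite subsets of the chain. Parity is then undefinable, and the least prefixpoint overshoots.

Without parameters, the rigidness theorem of [13] shows that the system is determined by a finite set of consistent types. We compute this set by deciding whether an inductive invariant of *some* modal depth exists.

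We now relate these results to earlier work. Walukiewicz [17] proved that the Kozen–Park rules are complete for the full $\mu$-calculus, where invariants may use arbitrary fixpoints. Schröder and Venema [14] extended the completeness theorem for flat logics to coalgebraic modalities, and Enqvist [5] to converse, in both cases under syntactic restrictions on the connectives.

The closest undecidability results that we know are those of Kuznetsov [10] for action logic and of Das, De and Kuznetsov [3] for semirings with fixpoints. There the theory of the intended models is itself undecidable, and one shows that the provable formulas are recursively inseparable from the invalid ones. No such argument is possible here, since the decidable set of validities separates the two.

Several ingredients are borrowed. General frames of finite and cofinite sets are a classical source of modal incompleteness [16]. The form of Theorem 4.1 follows the scheme by which properties of modal calculi are proved undecidable in [2, Ch. 17]. Turning finitely many instances of an axiom into substitutions is also the idea behind the undecidability results for unification in [18, 11].

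We do not determine the exact degree of the completeness problem. It is $\Sigma^0_1$-hard by our proof, and $\Pi^0_2$ by its definition.

**Overview of the paper.** Section 2 collects the background. In Section 3 we define the connective used in the embedding. In Section 4 we state the three theorems and derive the second from the first. Section 5 proves the embedding theorem, and Section 6 treats connectives without parameters.

## 2 Preliminaries

For general background on modal logic and modal algebras, see [1].

### Flat modal fixpoint logic

A formula is *closed* if it contains no propositional variables. It is *valid* if it holds at every point of every Kripke model, with each $\sharp_\gamma$ interpreted as a least fixpoint. The system $\mathbf K_\sharp(\Gamma)$ is always sound, and we call it *complete* if it proves all valid formulas. A formula is *consistent* if its negation is not provable.

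### Modal $\sharp$-algebras

A *prefixpoint* of a monotone map $f$ is an element $y$ with $f(y)\le y$. A least prefixpoint is always a fixpoint. A *modal $\sharp$-algebra* is a modal algebra $A$ in which $\gamma(-,\vec p)$ has a least prefixpoint $\sharp_\gamma(\vec p)$, for all $\gamma\in\Gamma$ and all $\vec p$ in $A$. We do not assume that $A$ has infinite joins.

The Lindenbaum–Tarski algebra $\mathcal L$ of $\mathbf K_\sharp(\Gamma)$, over countably many variables, is the free modal $\sharp$-algebra. Hence a formula is provable iff it evaluates to $\top$ in every modal $\sharp$-algebra, under every assignment.

In negation normal form, replacing the unguarded occurrences of $x$ in $\gamma$ by $\bot$ does not change the prefixpoints of $\gamma$ in any modal algebra [13, §3]. So we may assume that $x$ is guarded whenever this is convenient.

We need two results of Santocanale and Venema. The first is a special case of their completeness theorem for *harmless* formulas. The second concerns the cover modality, defined for finite sets $\alpha$ by $\nabla\alpha:=\Box\bigvee\alpha\wedge\bigwedge_{a\in\alpha}\Diamond a$.

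**Fact 2.1** ([13, §5.1]). *The system $\mathbf K_\sharp(\gamma)$ is complete if $\gamma$ is generated by the grammar*

$$\varphi::=x\mid\top\mid\varphi\vee\varphi\mid\chi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi,$$

*where $\chi$ ranges over the modal formulas not containing $x$.*

**Fact 2.2** (Rigidness, [13, §6.1]). *Let $\Gamma$ be arbitrary. If $\Lambda$ is a finite consistent set of literals and $\alpha$ is a finite set of nonzero elements of $\mathcal L$, then $\bigwedge\Lambda\wedge\nabla\alpha\ne\bot$.*

### Relativization

For a formula, or an element $a$ of a modal algebra $A$, put

$$\Diamond_a y:=a\wedge\Diamond(a\wedge y),\qquad \Box_a y:=a\wedge\Box(\neg a\vee y),\qquad \nabla_a y:=\Diamond_a\top\wedge\Box_a y.$$

These operations take values below $a$ and depend only on $a\wedge y$. The elements below $a$ form a modal algebra $A{\restriction}a$, with diamond $\Diamond_a$ and box $\Box_a$. Note that $\nabla_a y\le\Diamond_a y$.

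The *relativization* $\varphi^a$ of a modal formula $\varphi$ is defined by

$$p^a=a\wedge p,\qquad(\neg\varphi)^a=a\wedge\neg\varphi^a,\qquad(\Diamond\varphi)^a=\Diamond_a\varphi^a,$$

and it commutes with $\bot$ and $\wedge$. The value of $\varphi^a$ in $A$ under an assignment $h$ is the value of $\varphi$ in $A{\restriction}a$ under $p\mapsto a\wedge h(p)$.

### Normal modal logics

Let $L=\mathbf K\oplus\beta$ be the least normal modal logic containing $\beta$. If $\chi\in L$, then by induction on derivations there are substitution instances $\beta_1,\dots,\beta_m$ of $\beta$ and a number $n$ such that

$$\mathbf K\vdash\neg\chi\to\bigvee_{i\le m}\ \bigvee_{j\le n}\Diamond^j\neg\beta_i.\tag{1}$$

Undecidable logics of this form are well known [2, Ch. 16]. We include a proof of the version that we need. A similar coding of monoids appears in [11].

**Lemma 2.3.** *There are a formula $\beta$ in one variable, a $\Sigma^0_1$-complete set $H$ of words, and a computable family of closed modal formulas $\psi_u$, such that $\psi_u\in\mathbf K\oplus\beta$ iff $u\in H$. A single Kripke frame validates $\beta$ and refutes $\psi_u$ for all $u\notin H$.*

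*Proof.* By Post's construction [12, 4] there are a finitely presented monoid $M$, with generators $g_1,\dots,g_r$, and a word $u_0$, such that $H:=\{u\mid u=u_0\text{ in }M\}$ is $\Sigma^0_1$-complete. Put

$$m_i:=\Diamond^{r+1}\top\wedge\Diamond(\Diamond^i\top\wedge\Box^{i+1}\bot)\quad(0\le i\le r),\qquad\langle g_i\rangle\varphi:=\Diamond(m_i\wedge\varphi),$$

and extend $\langle\cdot\rangle$ to words by composition. Let $\beta$ be the conjunction of the formulas $\langle l\rangle\chi\leftrightarrow\langle l'\rangle\chi$, where $l=l'$ is a defining relation and $\chi$ is one of $m_0,\langle g_1\rangle p,\dots,\langle g_r\rangle p$. Let $\psi_u$ be $\langle u\rangle m_0\leftrightarrow\langle u_0\rangle m_0$.

For every word $t$, the formula $\langle t\rangle m_0$ is an instance of one of the formulas $\chi$. So by replacement of equivalents, $\mathbf K\oplus\beta$ contains $\langle slt\rangle m_0\leftrightarrow\langle sl't\rangle m_0$ for all words $s,t$. Hence it contains $\psi_u$ for $u\in H$.

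For the converse, take the frame with points $d_0,\dots,d_r$ and $(t,i)$, for $t\in M$ and $1\le i\le r$. The point $d_{i+1}$ sees $d_i$. The point $(t,i)$ sees $d_i$ and all points $(tg_j,j)$, and it sees $d_0$ iff $t=u_0$.

For $i\ge1$, the formula $m_i$ holds exactly at the pairs with second component $i$, and $m_0$ holds exactly at those with first component $u_0$. Under any valuation, the formulas $\langle l\rangle\chi$ are therefore false at the points $d_i$, and their truth at $(t,i)$ depends only on $\chi$ and the product $tl\in M$. So $\beta$ is valid on the frame. Finally, $\psi_u$ holds at $(1_M,1)$ iff $u\in H$. ∎

## 3 The connective $\gamma_{\beta,\psi}$

We start with a small example, which shows how a least prefixpoint can overshoot.

**Example 3.1.** Let $\gamma_0(x):=\Box\Diamond x\vee\Diamond(x\wedge\Diamond x)$, so that $\sharp$ is a constant.

The formula $\neg(\sharp\wedge\Diamond\sharp)$ is valid. Indeed, let $w$ be the least fixpoint of $\Box\Diamond x$ on a Kripke frame. Then $\Box\Diamond\neg\Diamond w=\neg\Diamond\Box\Diamond w=\neg\Diamond w$, so $w\le\neg\Diamond w$. Hence $w$ is a prefixpoint of $\gamma_0$, and $\sharp\le w$.

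The formula is not provable. Take the frame on $\omega\cup\{h\}$ in which $n+1$ sees $n$ and $h$, and $h$ sees all of $\omega$. Its finite and cofinite subsets form a modal algebra. Let $Y$ be a prefixpoint of $\gamma_0$ in this algebra. By the first disjunct, $Y$ contains $0,2,4,\dots$, so it is cofinite and contains two consecutive numbers. By the second disjunct it then contains $h$, and hence every $n+1$. So $\top$ is the only prefixpoint, and we have a modal $\sharp$-algebra in which $\sharp\wedge\Diamond\sharp\neq\bot$.

For the rest of this section and in Section 5, fix a modal formula $\beta(p_1,\dots,p_k)$ with $k\ge1$, and a closed modal formula $\psi$. Put $L:=\mathbf K\oplus\beta$.

### Step 1: three regions

Define

$$D:=\Diamond\Box\bot,\qquad C:=\Diamond\top\wedge\neg D,\qquad\rho(s):=C\wedge s\wedge\Box\Box(C\to s),$$

and abbreviate $a:=\rho(p_1)$ and $b:=\rho(\neg p_1)$. In any modal algebra, $D$, $a$ and $b$ are pairwise disjoint, and $\rho(s)$ depends only on $C\wedge s$. Complementing $p_1$ on $C$ thus interchanges $a$ and $b$, whatever the parameters are on $D$.

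The logic $L$ will be interpreted in the region $D$. For a modal formula $\varphi$ we write

$$\overline\varphi:=(\neg\varphi)^D.$$

This formula holds at the points of $D$ where $\varphi$ fails inside $D$.

### Step 2: the recursion

**Definition 3.2.** The formula $\gamma_{\beta,\psi}(x,\vec p)$ is the disjunction of

$$\begin{aligned}
\gamma_1&:=\overline\beta\vee\Diamond_Dx,\\
\gamma_2&:=\big(\Box_b\bot\wedge\Diamond(D\wedge x)\big)\vee\Diamond_b\Diamond_bx,\\
\gamma_3&:=\big(\Box_a\bot\wedge\Diamond\overline\psi\big)\vee\nabla_a\nabla_ax,\\
\gamma_4&:=a\wedge\Diamond\Diamond(x\wedge\Diamond_ax).
\end{aligned}$$

We write $\sharp$ for its connective, and put $\gamma^-:=\gamma_1\vee\gamma_2\vee\gamma_3$.

Observe that $\gamma_1\le D$, $\gamma_2\le b$ and $\gamma_3,\gamma_4\le a$. Moreover, up to writing $x$-free subformulas $\chi$ as $\chi\wedge\top$, the formula $\gamma^-$ belongs to the grammar of Fact 2.1.

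The intended reading is this. On $D$, the formula $\gamma_1$ searches for a failure of $\beta$. On $b$, the formula $\gamma_2$ asks for *some* path of even length to an endpoint of $b$ that sees a successful search. On $a$, the formula $\gamma_3$ asks that *all* maximal paths have even length and end at a point that sees a failure of $\psi$. No point with this property has a successor in $a$ with the same property. So on Kripke models the disjunct $\gamma_4$, which spreads any such clash, is never activated.

### Step 3: the translation

**Definition 3.3.** The *clash formula* is $e(\vec p):=\sharp(\vec p)\wedge\Diamond_a\sharp(\vec p)$. The *translation* of a modal formula $\varphi$ is

$$\varphi^\circ:=\neg e(\Diamond\overline\varphi,\dots,\Diamond\overline\varphi).$$

If $\varphi$ is closed, then so is $\varphi^\circ$.

## 4 Undecidability and decidability

We can now state our results. The first is proved in Section 5.

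**Theorem 4.1.** *Let $\beta$ be a modal formula in $k\ge1$ variables, let $\psi$ be a closed modal formula, and put $L=\mathbf K\oplus\beta$ and $\gamma=\gamma_{\beta,\psi}$. Then $\neg e(\vec p)$ is valid, and hence so is every $\varphi^\circ$. Moreover:*

1. *If $\psi\in L$, then $\mathbf K_\sharp(\gamma)$ is complete.*
2. *If $\psi\notin L$, then for every modal formula $\varphi$,*
$$\varphi\in L\quad\text{iff}\quad\mathbf K_\sharp(\gamma)\vdash\varphi^\circ.$$
*In particular $\psi^\circ$ is not provable, so $\mathbf K_\sharp(\gamma)$ is incomplete.*

Taking $\psi=\bot$ gives the embedding of an arbitrary consistent, finitely axiomatizable normal logic.

**Theorem 4.2.**

1. *There is a formula $\gamma(x,p)$ such that provability in $\mathbf K_\sharp(\gamma)$ is $\Sigma^0_1$-complete, already for closed formulas.*
2. *It is undecidable, given $\gamma(x,p)$, whether $\mathbf K_\sharp(\gamma)$ is complete. It is also undecidable whether $\mathbf K_\sharp(\gamma)$ is decidable. Both problems are $\Sigma^0_1$-hard.*

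*Proof.* Take $\beta$, $H$ and $\psi_u$ from Lemma 2.3. Since $\beta$ has one variable, each $\gamma_{\beta,\psi}$ has one parameter.

Suppose that $\psi\notin L$, for instance that $\psi=\bot$. By Theorem 4.1(2), the map $u\mapsto\psi_u^\circ$ reduces $H$ to the set of closed theorems of $\mathbf K_\sharp(\gamma_{\beta,\psi})$. This set is recursively enumerable, which proves part 1.

For part 2, consider the computable map $u\mapsto\gamma_{\beta,\psi_u}$. If $u\in H$, the resulting system is complete by Theorem 4.1(1), and so it is decidable. If $u\notin H$, it is incomplete by Theorem 4.1(2), and undecidable by the previous paragraph. ∎

The third result is proved in Section 6.

**Theorem 4.3.** *There are algorithms that, given a finite set $\Gamma$ of formulas $\gamma(x)$ without parameters, decide*

1. *whether a given formula, possibly containing propositional variables, is provable in $\mathbf K_\sharp(\Gamma)$;*
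2. *whether $\mathbf K_\sharp(\Gamma)$ is complete.*

## 5 Proof of the embedding theorem

Throughout this section $\gamma=\gamma_{\beta,\psi}$.

### 5.1 Constructing invariants

The first lemma shows that clashes are excluded as soon as a certain equation has a solution. The solution need not be the least one.

**Lemma 5.1.** *Let $A$ be a modal $\sharp$-algebra, let $\vec p\in A^k$, and put $a=\rho(p_1)$. Suppose that $u,v\in A$ satisfy*

$$v=(\Box_a\bot\wedge u)\vee\Diamond_a\Diamond_av\tag{2}$$

*and $a\wedge\Diamond\overline\psi\le u$. Then $e(\vec p)=\bot$.*

*Proof.* Note that $v\le a$. Put $y:=\neg a\vee(v\wedge\neg\Diamond_av)$. Then $a\wedge y\le\neg\Diamond_av$ and $\Diamond_ay\le\Diamond_av$, so

$$y\wedge\Diamond_ay=\bot.\tag{3}$$

It now suffices to show that $y$ is a prefixpoint of $\gamma(-,\vec p)$, since then $\sharp(\vec p)\le y$.

The values of $\gamma_1$ and $\gamma_2$ are below $\neg a$, hence below $y$. The value of $\gamma_4$ at $y$ is $\bot$, by (3). It remains to see that both disjuncts of $\gamma_3(y,\vec p)$ are below $v$ and disjoint from $\Diamond_av$.

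The first disjunct is below $\Box_a\bot\wedge u$, which has both properties. For the second, we have

$$\nabla_a\nabla_ay\le\Diamond_a\Diamond_av\le v\qquad\text{and}\qquad\nabla_a\nabla_ay\le\Box_a\Diamond_a\top\wedge\Box_a\Box_a\neg\Diamond_av.$$

By (2),

$$\Diamond_av=\Diamond_a(\Box_a\bot\wedge u)\vee\Diamond_a\Diamond_a\Diamond_av.$$

The first of these two terms is disjoint from $\Box_a\Diamond_a\top$, and the second from $\Box_a\Box_a\neg\Diamond_av$. ∎

**Lemma 5.2.** *The formula $\neg e(\vec p)$ is valid. If it is provable, then $\mathbf K_\sharp(\gamma)$ is complete.*

*Proof.* In the powerset algebra of a Kripke frame, equation (2) with $u=\top$ has a solution by the Knaster–Tarski theorem. So validity follows from Lemma 5.1.

Now let $A$ be a modal $\sharp$-algebra in which $e$ is identically $\bot$. We claim that $\sharp(\vec p)$ is also the least prefixpoint of $\gamma^-(-,\vec p)$. It is a prefixpoint because $\gamma^-\le\gamma$. Let $z$ be another one. Since $\gamma_4(-,\vec p)$ vanishes on all elements below $\sharp(\vec p)$, the element $z\wedge\sharp(\vec p)$ is a prefixpoint of $\gamma(-,\vec p)$. Hence $\sharp(\vec p)\le z$, as claimed.

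By the claim, $\gamma$ and $\gamma^-$ define the same connective on Kripke frames. If $\neg e(\vec p)$ is provable, the claim also shows that $\mathcal L$ is a modal $\sharp$-algebra for $\gamma^-$, with the same operation $\sharp$. Every valid formula is provable in $\mathbf K_\sharp(\gamma^-)$ by Fact 2.1, and so it evaluates to $\top$ in $\mathcal L$. ∎

The next lemma is the central step. It turns a derivation in $L$ into a solution of (2).

**Lemma 5.3.** *Let $A$ be a modal $\sharp$-algebra, let $s\in A$, and put $a=\rho(s)$. For every $\chi\in L$ and every assignment $h$ in $A$, there are $u,v\in A$ that satisfy (2) and $\Diamond\overline\chi(h)\le u$.*

*Proof.* Evaluating (1) in the modal algebra $A{\restriction}D$, we obtain $k$-tuples $\vec q^{\,1},\dots,\vec q^{\,m}$ of elements below $D$ such that

$$\overline\chi(h)\le\bigvee_{i\le m}\ \bigvee_{j\le n}\Diamond_D^j\,\overline\beta(\vec q^{\,i}).\tag{4}$$

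Let $\vec r^{\,i}$ be $\vec q^{\,i}$ with its first component replaced by $q^i_1\vee(C\wedge\neg s)$. The two tuples agree on $D$, so $\overline\beta(\vec r^{\,i})=\overline\beta(\vec q^{\,i})$. Also $C\wedge\neg r^i_1=C\wedge s$, so $\rho(\neg r^i_1)=a$. In other words, for the parameters $\vec r^{\,i}$, our given element $a$ is the region on which $\gamma_2$ acts.

Put $w_i:=\sharp(\vec r^{\,i})$. Meet the equation $w_i=\gamma(w_i,\vec r^{\,i})$ first with $D$ and then with $a$. Since the three regions are disjoint, this gives

$$D\wedge w_i=\overline\beta(\vec q^{\,i})\vee\Diamond_Dw_i,\tag{5}$$

$$a\wedge w_i=\big(\Box_a\bot\wedge\Diamond(D\wedge w_i)\big)\vee\Diamond_a\Diamond_aw_i.\tag{6}$$

Let $w:=\bigvee_iw_i$, $u:=\Diamond(D\wedge w)$ and $v:=a\wedge w$. Both sides of (6) preserve finite joins in $w_i$, so taking the join over $i$ yields (2). By (5) and induction on $j$, we have $\Diamond_D^j\overline\beta(\vec q^{\,i})\le D\wedge w_i$ for all $j$. Hence $\overline\chi(h)\le D\wedge w$ by (4), and so $\Diamond\overline\chi(h)\le u$. ∎

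### 5.2 A $\sharp$-algebra with clashes

Let $(V,R,\mathcal V)$ be a general frame that validates $\beta$ and refutes $\psi$. Thus $\mathcal V$ is a modal subalgebra of the powerset algebra of the frame $(V,R)$.

We define a frame on the disjoint union $S:=V\uplus\omega\uplus\{d\}$. Its edges are:

- the edges of $R$;
- an edge from $n+1$ to $n$, for each $n\in\omega$;
- edges in both directions between each point of $V$ and each point of $\omega$;
- an edge from each point of $V$ to $d$.

Let $A$ consist of the sets $Y\subseteq S$ such that $Y\cap V\in\mathcal V$ and $Y\cap\omega$ is finite or cofinite in $\omega$.

**Proposition 5.4.** *The algebra $A$ is a modal $\sharp$-algebra, with $D=V$ and $A{\restriction}D=\mathcal V$. If $\omega\subseteq p_1$, then $e(\vec p)\ne\emptyset$.*

*Proof.* Clearly $A$ is a Boolean algebra. Let $Y\in A$. The set $\Diamond Y\cap V$ is either $V$ or the $R$-preimage of $Y\cap V$. The set $\Diamond Y\cap\omega$ is either $\omega$ or $\{n+1\mid n\in Y\cap\omega\}$. So $A$ is closed under $\Diamond$.

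Since $V$ is nonempty, $d$ is the only point without successors. Hence $D=V$, $C=\omega$ and $A{\restriction}D=\mathcal V$. It follows that $\overline\beta(\vec p)=\emptyset$ for all $\vec p$ in $A$, and that $\omega\subseteq\Diamond\overline\psi$.

Any point of $\omega$ reaches any point of $\omega$ in exactly two steps. So $\rho(s)=\omega$ if $\omega\subseteq s$, and $\rho(s)=\emptyset$ otherwise. Given $\vec p$, there are therefore two cases.

If $\omega\not\subseteq p_1$, then $a=\emptyset$ and $\gamma(\emptyset,\vec p)=\emptyset$. So $\emptyset$ is the least prefixpoint.

If $\omega\subseteq p_1$, then $a=\omega$ and $b=\emptyset$. The set $\omega$ is a prefixpoint, because $\gamma_1$ and $\gamma_2$ vanish on it and $\gamma_3,\gamma_4\le a$. Let $Y\in A$ be any prefixpoint. We have $\Box_a\bot=\{0\}$ and $\nabla_aY=\{n+1\mid n\in Y\cap\omega\}$, so by $\gamma_3$ the set $Y$ contains all even numbers. Then $Y\cap\omega$ is cofinite in $\omega$, and $Y\cap\Diamond_aY$ contains a point of $\omega$. Therefore $\omega=\gamma_4(Y,\vec p)\subseteq Y$.

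So in the second case the least prefixpoint in $A$ is $\omega$, and $e(\vec p)=\omega\setminus\{0\}$. ∎

*Proof of Theorem 4.1.* The validity of $\neg e(\vec p)$ is part of Lemma 5.2.

For part 1, suppose that $\psi\in L$, and let $\vec p$ be a tuple in a modal $\sharp$-algebra. Lemma 5.3, with $s=p_1$ and $\chi=\psi$, provides $u,v$ satisfying the hypotheses of Lemma 5.1. So $e(\vec p)=\bot$. Hence $\neg e(\vec p)$ is provable, and the system is complete by Lemma 5.2.

For part 2, suppose first that $\varphi\in L$. Let $h$ be an assignment in a modal $\sharp$-algebra, and put $s:=\Diamond\overline\varphi(h)$. Lemma 5.3 provides a solution of (2) with $a=\rho(s)\le s\le u$. By Lemma 5.1, $e(s,\dots,s)=\bot$. Hence $\varphi^\circ$ is provable.

Now suppose that neither $\psi$ nor $\varphi$ belongs to $L$. Let $(V,R,\mathcal V)$ be the canonical general frame of $L$, and form $A$ as above. Under the canonical valuation, $\overline\varphi$ is a nonempty subset of $V$, so $\omega\subseteq\Diamond\overline\varphi$. By Proposition 5.4, $\varphi^\circ$ fails in the modal $\sharp$-algebra $A$, and so it is not provable. ∎

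**Remark 5.5.** Theorem 4.2(1) remains true if we add finitely many connectives of modal depth one, such as those of CTL, to $\gamma_{\beta,\bot}$. Provable formulas stay provable, so only the countermodel needs attention. Build $A$ from the Kripke frame of Lemma 2.3, with $\mathcal V$ the full powerset.

Let $Y\subseteq S$ be the least fixpoint, in the powerset of $S$, of a guarded formula of depth one with parameters in $A$. These parameters are eventually constant on $\omega$. So for large $n$, the truth value of $Y$ at $n+1$ is a fixed monotone function of its truth value at $n$. Such a function is constant or the identity. Hence $Y\in A$, and $Y$ is the least prefixpoint in $A$ as well.

## 6 Connectives without parameters

In this section we prove Theorem 4.3. Fix a finite set $\Gamma$ of formulas $\gamma(x)$, guarded and built from $x,\bot,\top,\wedge,\vee,\Diamond,\Box$. All constructions below are effective in $\Gamma$.

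### 6.1 Types

As in [13, §§3–4], we first pass to a system of equations of modal depth one. Let $Z$ be the disjoint union, over $\gamma\in\Gamma$, of the sets of subformulas of $\gamma$ of the form $\Diamond\chi$ or $\Box\chi$. We use the members of $Z$ as variables.

For a subformula $\chi$ of $\gamma$, define a lattice term $\widehat\chi$ over $Z$ as follows. Read the outermost modal subformulas of $\chi$ as variables, and replace each remaining $x$ by $\widehat\gamma$. This is not circular, because $\gamma$ is guarded. The terms

$$T_{\Diamond\chi}:=\Diamond\widehat\chi,\qquad T_{\Box\chi}:=\Box\widehat\chi$$

define a monotone map $T:A^Z\to A^Z$ on every modal algebra $A$.

**Lemma 6.1.** *A modal algebra is a modal $\sharp$-algebra iff $T$ has a least prefixpoint $c$ in it. In that case $\sharp_\gamma=\widehat\gamma(c)$, and $c_\zeta=\zeta(\sharp_\gamma)$ for each modal subformula $\zeta$ of $\gamma$.*

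*Proof.* The equations for different $\gamma$ share no variables, so we may assume that $\Gamma=\{\gamma\}$. For an element $y$, put $y^*:=(\zeta(y))_{\zeta\in Z}$. Then $\widehat\gamma(y^*)=\gamma(y)$.

If $\gamma(y)\le y$, then $\widehat\chi(y^*)\le\chi(y)$ for all subformulas $\chi$. So $y^*$ is a prefixpoint of $T$ with $\widehat\gamma(y^*)\le y$.

Conversely, if $T(z)\le z$ and $y:=\widehat\gamma(z)$, then $\chi(y)\le\widehat\chi(z)$ by induction on $\chi$. So $y$ is a prefixpoint of $\gamma$ with $y^*\le z$.

It follows that each of the monotone maps $y\mapsto y^*$ and $z\mapsto\widehat\gamma(z)$ sends a least prefixpoint to a least prefixpoint. ∎

We may therefore regard formulas as modal formulas built from variables and the constants $c_\zeta$, for $\zeta\in Z$.

A *type* is an element $r$ of the lattice $2^Z$. We write $[r]$ for the conjunction of the $c_\zeta$ with $r_\zeta=1$ and the $\neg c_\zeta$ with $r_\zeta=0$. For a set $U$ of types, define the type $\tau U$ by

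$$(\tau U)_{\Diamond\chi}:=\bigvee_{r\in U}\widehat\chi(r),\qquad(\tau U)_{\Box\chi}:=\bigwedge_{r\in U}\widehat\chi(r).$$

Since $c=T(c)$, in $\mathcal L$ we have

$$\nabla\{[r]\mid r\in U\}\le[\tau U].\tag{7}$$

Call a set $R$ of types *stable* if $R=\{\tau U\mid U\subseteq R\}$, and let $R_\Gamma$ be the set of types $r$ for which $[r]$ is consistent.

By a *partition* we mean a finite set of pairwise disjoint nonzero elements with join $\top$. Rigidness has the following consequence.

$(*)$ *If $P$ is a partition in $\mathcal L$, then so is $\{\nabla\alpha\mid\alpha\subseteq P\}$. For $p\in P$, the element $\nabla\alpha$ is below $\Diamond p$ if $p\in\alpha$, and below $\neg\Diamond p$ otherwise.*

Applying $(*)$ to the partition $\{[r]\mid r\in R_\Gamma\}$ and using (7), we see that $R_\Gamma$ is stable. This finite set determines the whole system. Put

$$\Theta:=\bigwedge_{\zeta\in Z}\big(c_\zeta\leftrightarrow T_\zeta(c)\big)\wedge\bigvee_{r\in R_\Gamma}[r].$$

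A *$\Theta$-model* is a Kripke model that interprets the $c_\zeta$ as ordinary proposition letters and makes $\Theta$ true everywhere.

**Proposition 6.2.**

1. *A formula is consistent iff it holds at some point of a $\Theta$-model.*
2. *The system $\mathbf K_\sharp(\Gamma)$ is complete iff $[r]$ is satisfiable in the fixpoint semantics for every $r\in R_\Gamma$.*

*Proof.* Since $\Theta$ is a theorem, the canonical model of $\mathbf K_\sharp(\Gamma)$ is a $\Theta$-model. It satisfies every consistent formula.

Conversely, let $\varphi$ have modal depth $n$ and hold at a point $s_0$ of a $\Theta$-model. Every point $s$ has a type $r(s)\in R_\Gamma$, and $r(s)$ is obtained by applying $\tau$ to the set of types of the successors of $s$. Let $\Lambda(s)$ be the set of literals, in the variables of $\varphi$, that hold at $s$. Define

$$\delta_0(s):=[r(s)],\qquad\delta_{j+1}(s):=\bigwedge\Lambda(s)\wedge\nabla\{\delta_j(t)\mid t\text{ is a successor of }s\}.$$

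For each $j$ there are only finitely many such formulas. We make three observations, each by induction on $j$.

- The formula $\delta_j(s)$ is consistent, by Fact 2.2.
- It provably implies $[r(s)]$, by (7).
- Consequently, $\delta_{j+1}(s)$ provably implies every formula of depth at most $j$, in the variables of $\varphi$ and the constants, that holds at $s$.

So the consistent formula $\delta_{n+1}(s_0)$ provably implies $\varphi$. This proves part 1.

In part 2, the condition is clearly necessary. If it holds, then every $\delta_j(s)$ is satisfiable in the fixpoint semantics, by induction on $j$. For the inductive step, take the disjoint union of models for the arguments of $\nabla$ and add a new root. By the proof of part 1 and soundness, every consistent formula is then satisfiable. ∎

### 6.2 The algebra of a stable set

It remains to compute $R_\Gamma$. With each stable set $R$ we associate a modal algebra, following the construction of free modal algebras from normal forms [6, 7]. Write $\mathcal P$ for the covariant powerset functor, and put

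$$W_0:=R,\qquad W_{n+1}:=\mathcal PW_n,\qquad\pi_0:=\tau:W_1\to W_0,\qquad\pi_{n+1}:=\mathcal P\pi_n.$$

We regard the finite sets $W_n$ as disjoint. By stability, each $\pi_n:W_{n+1}\to W_n$ is surjective.

Let $F_R$ be the union of the Boolean algebras $\mathcal PW_n$ along the embeddings $\pi_n^{-1}$. For $X\subseteq W_n$, put

$$\Diamond X:=\{t\in W_{n+1}\mid t\cap X\neq\emptyset\}.$$

This is compatible with the embeddings and makes $F_R$ a modal algebra.

Every vector in $F_R^Z$ is represented, for some $n$, by a map $y:W_n\to2^Z$, which we identify with $y\circ\pi_n$. We then say that $y$ has *level* $n$. In this representation,

$$T(y)=\tau\circ\mathcal Py:W_{n+1}\to2^Z.$$

The inclusion $c:W_0\to2^Z$ is a fixpoint of $T$. At level $n$ it is represented by the composite projection $c_n:W_n\to R$, and $c_{n+1}=\tau\circ\mathcal Pc_n$.

Call $R$ *inductive* if $c$ is the least prefixpoint of $T$ in $F_R$.

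**Proposition 6.3.** *The set $R_\Gamma$ is the largest inductive stable set.*

*Proof.* If $R$ is stable and inductive, then $F_R$ is a modal $\sharp$-algebra by Lemma 6.1. In it, $[r]$ is nonzero for every $r\in R$. Hence $R\subseteq R_\Gamma$.

Now take $R=R_\Gamma$. Define elements of $\mathcal L$ by $\xi(r):=[r]$ for $r\in W_0$, and $\xi(t):=\nabla\{\xi(u)\mid u\in t\}$ for $t\in W_{n+1}$. By $(*)$, the elements $\xi(t)$ with $t\in W_n$ form a partition, for each $n$. By (7) and induction, $\xi(t)\le\xi(\pi_nt)$ for $t\in W_{n+1}$.

So $X\mapsto\bigvee_{t\in X}\xi(t)$ is a well-defined Boolean embedding of $F_R$ into $\mathcal L$. It preserves $\Diamond$ by $(*)$, and it sends $c$ to $c$. Since $c$ is below every prefixpoint of $T$ in $\mathcal L$, the same holds in $F_R$. ∎

### 6.3 Deciding inductiveness

A prefixpoint witnessing that $R$ is not inductive could have any level. We show that only a finite amount of information about it matters. The argument resembles the use of blocks to bound the lookahead in delay games [8].

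The *profile* of a vector $y$ of level $m$ is the relation

$$J(y):=\{(c_m(u),y(u))\mid u\in W_m\}\subseteq R\times2^Z.$$

For any $J\subseteq R\times2^Z$ and $t\in W_n$, define a set $J_n(t)$ of types by

$$\begin{aligned}
J_0(r)&:=\{r'\mid(r,r')\in J\},\\
J_{n+1}(t)&:=\Big\{\tau U\ \Big|\ U\subseteq\bigcup_{u\in t}J_n(u),\text{ and }U\cap J_n(u)\ne\emptyset\text{ for all }u\in t\Big\}.
\end{aligned}$$

Let $y_{J,n}$ be the vector of level $n$ given by $y_{J,n}(t):=\bigvee J_n(t)$. It is monotone in $J$.

**Lemma 6.4.** *For every vector $y$, the least vector of level $n$ above $T^n(y)$ is $y_{J(y),n}$.*

*Proof.* Let $y$ have level $m$, and put $J=J(y)$. Let $q_n:W_{m+n}\to W_n$ be the composite projection, so that $q_0=c_m$ and $q_{n+1}=\mathcal Pq_n$. It suffices to prove that

$$J_n(t)=\{T^n(y)(t')\mid q_n(t')=t\}\qquad\text{for all }t\in W_n.$$

For $n=0$ this is the definition of the profile. Assume it for $n$, and let $t\in W_{n+1}$.

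If $q_{n+1}(t')=t$, then the image $U$ of $t'$ under $T^n(y)$ satisfies the two conditions in the definition of $J_{n+1}(t)$, and $T^{n+1}(y)(t')=\tau U$.

Conversely, if $U$ satisfies these conditions, put

$$t':=\{u'\in W_{m+n}\mid q_n(u')\in t\text{ and }T^n(y)(u')\in U\}.$$

The image of $t'$ under $T^n(y)$ is $U$ by the first condition, and its image under $q_n$ is $t$ by the second. ∎

**Proposition 6.5.** *It is decidable whether a stable set $R$ is inductive.*

*Proof.* We claim that $R$ fails to be inductive iff there are $J\subseteq R\times2^Z$ and $n\ge1$ such that

$$J(y_{J,n})\subseteq J\qquad\text{and}\qquad c\not\le y_{J,n}.\tag{8}$$

Suppose that (8) holds, and put $y:=y_{J,n}$. By Lemma 6.4,

$$T^n(y)\le y_{J(y),n}\le y_{J,n}=y.$$

Then $y\wedge T(y)\wedge\dots\wedge T^{n-1}(y)$ is a prefixpoint of $T$. It is below $y$, so it is not above $c$.

Conversely, let $z$ be a prefixpoint with $c\not\le z$, of some level $n\ge1$. Consider the vectors $y\le z$ of level $n$ with $T^n(y)\le y$. They form a finite set containing $z$, so we may choose a minimal one, $y$. Put $y':=y_{J(y),n}$. By Lemma 6.4, $T^n(y)\le y'\le y$, and so $T^n(y')\le y'$. By minimality $y'=y$. Thus (8) holds for $J=J(y)$, and the claim is proved.

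There are finitely many $J$. For a fixed $J$, put

$$Q_n:=\{(c_n(t),J_n(t))\mid t\in W_n\}\subseteq R\times\mathcal P(2^Z).$$

Condition (8) depends only on $Q_n$. It says that $(r,\bigvee U)\in J$ for all $(r,U)\in Q_n$, and that $r\not\le\bigvee U$ for some $(r,U)\in Q_n$.

For $t\in W_{n+1}$, the pair $(c_{n+1}(t),J_{n+1}(t))$ is computed, by a rule independent of $n$, from the set

$$\{(c_n(u),J_n(u))\mid u\in t\}.$$

As $t$ ranges over $W_{n+1}$, this set ranges over all subsets of $Q_n$. So $Q_{n+1}$ is a computable function of $Q_n$ alone. The sequence $Q_1,Q_2,\dots$ takes its values in a finite set, and it suffices to test (8) until a value repeats. ∎

*Proof of Theorem 4.3.* By Propositions 6.3 and 6.5, we can compute $R_\Gamma$ by testing all sets of types.

By Proposition 6.2(1), a formula is provable iff it is a global consequence of $\Theta$ in the basic modal logic. This is decidable by filtration [1].

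By Proposition 6.2(2), completeness amounts to the satisfiability of finitely many given formulas of the modal $\mu$-calculus. This is decidable by [15]. ∎
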